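# Binarizing General Integer Variables Can Shorten Branch-and-Cut Proofs Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing bounded general integer variables by binary ones is commonly held to make an integer program harder, and this view has motivated cover inequalities in the original variables. We show that binarization can bring a gain that neither such cuts nor general branching can recover. We construct two families of infeasible integer programs, with $N$ variables and polynomially many rows, for which every branch-and-cut proof in the original variables has $2^{\Omega(N^{1/7})}$ nodes and cuts. The bound allows arbitrary split disjunctions and every cut implied by integrality, the original variable bounds and two aggregated rows. In the first family, each variable takes at most three values, and after binarization $O(N^2)$ ordinary cover cuts from aggregated rows prove infeasibility at the root. In the second, each variable takes at most twelve values, and after binary expansion a tree with $O(N^2)$ nodes suffices that branches on single variables and uses no cuts.

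**Keywords:** general integer variable, binarization, cover inequality, branch-and-cut, proof complexity

## 1 Introduction

We study the effort needed to prove that a system

$$Ax\le b,\qquad 0\le x_j\le M_j,\quad x_j\in\mathbb Z,\qquad j=1,\dots,N, \tag{1}$$

has no solution. Proving that an incumbent is optimal is a task of this form. A variable with $M_j\ge2$ is a *general integer variable*. The modeler can keep it, or can *binarize* it by writing it as a linear function of new 0-1 variables.

Lejeune and Margot [15] met this choice in a production-distribution model whose general integer variables count shipments. They set aside both the sum of binary variables and the binary expansion, and developed cover inequalities in the original variables. They relied in part on Owen and Mehrotra [17], who showed that binarization can enlarge branch-and-bound trees.

Later work found advantages. Roy [21] and Bonami and Margot [4] obtained strong cuts from binarized formulations. Dash, Günlük and Hildebrand [8] ranked binarizations by their split closures, and gave an example in which branching on the new variables beats branching on the old ones. Aprile, Conforti and Di Summa [1] studied sequential convexification. These results leave open whether sufficiently good cuts and disjunctions in the original variables make binarization unnecessary.

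We prove that they do not. We construct programs $P_1(w)$ and $P_2(w)$ with $N=\Theta(w^7)$ variables and the following properties.

- Every branch-and-cut proof for either program has size $2^{\Omega(N^{1/7})}$, even with arbitrary split disjunctions, split cuts and knapsack cuts, as specified in Definition 2.1 (Theorem 4.1).
- The variables of $P_1(w)$ take at most three values. After any of three standard binarizations, $O(N^2)$ ordinary 0-1 cover cuts from aggregated rows make the linear relaxation empty (Theorem 5.1).
- The variables of $P_2(w)$ take at most twelve values. After binary expansion or full binarization, a tree with $O(N^2)$ nodes proves infeasibility by branching on single variables alone (Theorem 5.2).

Thus the simplest method on the binarized model can be exponentially faster than general branch-and-cut on the original one. In the other direction, for variables of constant range, full binarization enlarges the best variable-branching tree at most polynomially (Proposition 5.3).

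The cause of the gap is simple. Suppose that a solver has shown that $y\in\{0,1,2\}$ cannot equal 1. No linear inequality in $y$ records this fact while allowing 0 and 2, whereas after binary expansion the fact is a variable bound. The difficulty is to prove that dense inequalities with large coefficients cannot record many such facts indirectly.

The closest lower bounds are those of Pudlák [18] for cutting planes and of Gläser and Pfetsch [14] for general branch-and-bound. They concern 0-1 programs and pass through monotone real circuits, in which linear forms are replaced by arbitrary functions. That step loses the distinction between a variable and its binary digits. We give a direct argument that retains convexity. To our knowledge, Theorems 4.1 and 5.2 give the first superpolynomial separation between variable branching after binarization and general branch-and-cut before it.

Section 2 defines the proof system and the programs. Section 3 introduces the objects used in the lower bound. Section 4 proves the bound and compares the argument with earlier ones. Section 5 treats the binarized formulations, and Section 6 concludes.

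## 2 Problem Description

### 2.1 Branch-and-Cut Proofs and Binarizations

All inequalities have rational data. Let $D$ be the set of integer points that satisfy the variable bounds in (1).

**Definition 2.1** *An inequality is a* cut *for a polytope $P$ if there are two inequalities, valid for $P$, such that every point of $D$ satisfying both also satisfies it.*

*A* branch-and-cut proof *is a binary tree whose root carries the linear relaxation of (1). At each node, finitely many inequalities are added in turn, each a cut for the current polytope. Then either the polytope is empty and the node is a leaf, or two children are formed by adding $\pi^Tx\le\pi_0$ and $\pi^Tx\ge\pi_0+1$, respectively, with $(\pi,\pi_0)$ integer. The* size *of the proof is the number of nodes plus the number of cuts.*

Coefficients, supports and ranks are unrestricted. The cut rule is the semantic rule studied in [11]. It includes all split cuts [6], because one aggregated row suffices for each side of a split. It also includes every valid inequality for the knapsack set given by an aggregated row and the original bounds. Lifted cover inequalities, and the binary-integer cover and convex hull inequalities of [15], are examples.

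We consider three binarizations of $y\in\{0,\dots,M\}$. The variables $z_k$ are binary, and the bounds on $y$ are kept.

$$\text{sum:}\qquad y=z_1+\dots+z_M, \tag{2}$$

$$\text{binary expansion:}\qquad y=\sum_{k=0}^{\lfloor\log_2M\rfloor}2^kz_k, \tag{3}$$

$$\text{full binarization:}\qquad y=\sum_{k=0}^Mkz_k,\qquad\sum_{k=0}^Mz_k=1. \tag{4}$$

### 2.2 The Programs

For an integer $w\ge2$, set

$$L=4w,\qquad n=2wL+1,\qquad\kappa=105\,n(L+3)(w+3),\qquad m=2\kappa .$$

We write $[k]=\{1,\dots,k\}$. The programs use a polytope $Q$ of *loads*, whose integer points are its vertex set $V$ and the average $o$ of its vertices.

- For $P_1(w)$, $Q=[0,2]$, $V=\{0,2\}$ and $o=1$.
- For $P_2(w)$, $Q$ is the triangle with $V=\{(0,0),(2,1),(1,2)\}$, and $o=(1,1)$.

There are $n$ facilities, each of which runs in one of $m$ modes. A mode has a load and a *source*. The source is either a standard load in $V$ or an upstream facility whose load is to be copied. The possible sources at facility $v$ form the disjoint union

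$$O_v=V\sqcup\{u\in[n]:v-L\le u<v\}.$$

For each pair $c=(v,j)\in[n]\times[m]$ there are three kinds of variables. The binary variable $a_c$ indicates that $v$ runs in mode $j$. The binary variables $x_{cp}$, $p\in O_v$, give the source of that mode. The load $y_c$ has coordinates in $\{0,1,2\}$. The constraints, for all $c=(v,j)$, are

$$\sum_{i\in[m]}a_{(v,i)}=1,\qquad\sum_{p\in O_v}x_{cp}=1,\qquad y_c\in Q, \tag{5}$$

$$\|y_c-p\|_\infty\le2(2-a_c-x_{cp}),\qquad p\in V, \tag{6}$$

$$\|y_c-y_{c'}\|_\infty\le2(3-a_c-a_{c'}-x_{cu}),\qquad u\in O_v\setminus V,\ \ c'\in\{u\}\times[m], \tag{7}$$

$$\|y_c-o\|_\infty\le1-a_c,\qquad\text{if }v=n. \tag{8}$$

Each norm constraint stands for at most four linear rows. Program $P_2(w)$ also has the integer variables

$$t_c=3(y_{c,1}+y_{c,2})+2-a_c,\qquad0\le t_c\le11. \tag{9}$$

Both programs have $N=\Theta(w^7)$ variables and $O(nLm^2)=O(N^2)$ rows, with integer data bounded by an absolute constant. Both are infeasible. By (6), (7) and induction on $v$, the selected mode of every facility has its load in $V$, which contradicts (8).

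## 3 Sound States and Frames

The arguments in Sections 3 and 4 apply to both programs.

### 3.1 Sound States

A *state* on $I\subseteq[n]$ gives each $v\in I$ a source $p_v\in O_v$ and a load $y_v\in V\cup\{o\}$. Its *chain* is the sequence of facilities that starts at $n$ and moves from $v$ to $p_v$ as long as $v\in I$ and $p_v$ is a facility.

**Definition 3.1** *A state on $I$ is* sound *if:*

*(a) for $v\in I$, $p_v\in V$ implies $y_v=p_v$, and $p_v=u\in I$ implies $y_v=y_u$;*

*(b) no facility is the source of two members of $I$;*

*(c) a member of $I$ has load $o$ if and only if it is on the chain.*

The empty state is sound. By (a) and (c), the chain of a sound state ends at a facility outside $I$.

**Lemma 3.2** *Let $\rho$ be a sound state on $I$.*

*(i) If $|I|<2w$ and $v\notin I$, then $\rho$ extends to a sound state on $I\cup\{v\}$.*

*(ii) Let $J\subseteq I$ and $e\in V$. Restrict $\rho$ to $J$, and replace the load $o$ by $e$ at all facilities off the chain of the restriction. The result is sound. If $I_0\subseteq J$ and the restriction of $\rho$ to $I_0$ is sound, then no load in $I_0$ is replaced.*

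**Proof.** (i) Suppose first that $v$ is the end of the chain. Then $v\ge n-|I|L>L$, so $O_v$ contains $L$ facilities. At most $2|I|<L$ of them belong to $I$ or are sources of members of $I$. Give $v$ one of the others as its source, and give it the load $o$. The chain grows by one step, and (a)–(c) hold.

Now suppose that $v$ is off the chain. If $v$ is the source of some $v'\in I$, then $v'$ is unique and off the chain, so $e=y_{v'}$ belongs to $V$. Otherwise take any $e\in V$. In both cases, set $p_v=y_v=e$.

(ii) The new chain is an initial segment of the old one. Conditions (b), (c) and the first half of (a) are immediate. Let $v,u\in J$ have load $o$ in $\rho$, with $p_v=u$. By (b), $u$ is on the new chain if and only if $v$ is. Thus both loads are replaced or neither is, and (a) holds.

Finally, a member of $I_0$ with load $o$ is on the chain of the restriction to $I_0$, which is contained in the new chain. □

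In (ii), the plain restriction need not be sound, but it is the average of $|V|$ sound states. This property is lost when the loads are written in binary digits.

### 3.2 Arrays and Lines

An *array* of facility $v$ is an assignment $b$ of integer values, satisfying (5), to the variables $x_{cp}$ and $y_c$ of all its modes. Its *entry* $b(j)$ is the source and load of mode $j$. An array is *pure* if all its loads are in $V$. The *density* of a set of pure arrays is its proportion among all pure arrays of the facility.

A *line* is a set of $|V|$ pure arrays that have the same sources and whose loads, at each mode, are either all equal or all distinct. It *varies* at the modes where they are distinct. The average of a line is again an array, with load $o$ exactly where the line varies.

Let $B$ be a set of pure arrays of $v$. An array is *drawn from $B$ at mode $j$* if it is a member of $B$, or the average of a line in $B$ that varies at $j$. Mode $j$ is *rich* for $B$ if, for every $p\in O_v$, some line in $B$ has source $p$ at $j$ and varies at $j$. At a rich mode, every entry in $O_v\times(V\cup\{o\})$ is realized by an array drawn from $B$.

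**Lemma 3.3** *If $B$ has density at least $\delta>0$, then at most $13(L+3)\ln(1/\delta)$ modes are not rich for $B$.*

**Proof.** We first show that a subset of $V^k$ containing no line has density at most $0.92^k$. For $|V|=2$, such a set has at most one element. For $|V|=3$, identify $V$ with $\mathbb F_3$, so that lines are nontrivial three-term arithmetic progressions. Ellenberg and Gijswijt [10] proved that a progression-free subset of $\mathbb F_3^k$ has $O(2.756^k)$ elements. Cartesian powers of such a set are progression-free, so the bound $2.756^k\le(0.92\cdot3)^k$ holds for every $k$.

Let $J$ be the set of modes that are not rich. For each $j\in J$, choose a source $p_j$ for which the definition fails. Draw a pure array uniformly at random and reveal its sources. Let $J'$ be the set of $j\in J$ with source $p_j$, and reveal also the loads outside $J'$.

The members of $B$ that agree with the revealed data contain no line, since such a line would vary at some $j\in J'$. Therefore

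$$\delta\le\mathbb E\,[0.92^{|J'|}]=\Big(1-\frac{0.08}{|O_v|}\Big)^{|J|}.$$

The result follows from $|O_v|\le L+3$. □

### 3.3 Frames

A *point* is a tuple $(\alpha,b_1,\dots,b_n)$, where $\alpha\in[m]^n$ lists the selected modes and $b_v$ is an array of $v$. We identify it with the corresponding element of $D$, computing $t_c$ from (9) in the case of $P_2(w)$. Every point satisfies (5), (9) and the bounds. For each inequality, there are a function $f$ and linear functions $g_v$ such that a point violates the inequality if and only if

$$f(\alpha)+\sum_{v=1}^ng_v(b_v)>0. \tag{10}$$

**Definition 3.4** *A* frame *$\Gamma$ consists of a set $I$ of at most $w$* fixed *facilities and a nonempty set of points $A\times B_1\times\dots\times B_n$, such that:*

- *the members $\alpha$ of $A\subseteq[m]^n$ agree on $I$;*
- *for $v\notin I$, $B_v$ is a set of pure arrays;*
- *for $v\in I$, $B_v$ consists of one array $b_v$, and the entries $b_v(\alpha_v)$, $v\in I$, form a sound state.*

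*A frame $\Gamma'$* refines *$\Gamma$ if $I'\supseteq I$, $A'\subseteq A$, the array $b'_v$ is drawn from $B_v$ at the selected mode for $v\in I'\setminus I$, and $B'_v\subseteq B_v$ for all other $v$.*

Refinement is transitive, and the points of a refinement of $\Gamma$ lie in the convex hull of the points of $\Gamma$. We use three further terms.

- A frame is *$\lambda$-spread* if, for every $v\notin I$ and $j\in[m]$, at most $\lambda|A|/\kappa$ members of $A$ have $\alpha_v=j$.
- It has *weight at least $\mu$* if $|A|\ge\mu\,m^n\kappa^{-|I|}$ and each $B_v$, $v\notin I$, has density at least $\mu$.
- It is *usable* if it is 8-spread and each $B_v$, $v\notin I$, has density at least $2^{-w}/8$.

**Lemma 3.5** *In a usable frame, there is an $\alpha\in A$ with the following property. For every set $J$ of at most $w$ facilities, there is a point $(\alpha,b_1,\dots,b_n)$ such that:*

- *$b_v$ is drawn from $B_v$ at $\alpha_v$ for $v\in J\setminus I$, and $b_v\in B_v$ for all other $v$;*
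- *the entries $b_v(\alpha_v)$, $v\in I\cup J$, form a sound state.*

*This point lies in the convex hull of the points of the frame.*

**Proof.** By Lemma 3.3, there are at most $13n(L+3)(w+3)<\kappa/8$ pairs $(v,j)$ with $v\notin I$ and $j$ not rich for $B_v$. Each is used by at most $8|A|/\kappa$ members of $A$. Hence some $\alpha\in A$ selects a rich mode at every $v\notin I$.

Since $|I\cup J|\le2w$, Lemma 3.2(i) extends the state of the frame to $I\cup J$. Richness supplies arrays with the new entries. The last statement holds because each $b_v$ lies in the convex hull of $B_v$. □

## 4 A Lower Bound for Branch-and-Cut

**Theorem 4.1** *Every branch-and-cut proof, in the sense of Definition 2.1, for $P_1(w)$ or $P_2(w)$ has size at least $2^{w/2}/(2N)=2^{\Omega(N^{1/7})}$.*

We first turn cuts into branchings. We then descend the tree with a frame. The frame loses little weight when we enter the larger subtree, and it is rebuilt when we enter the smaller one.

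### 4.1 Elementary Trees

An *elementary tree* is a binary tree in which the two edges leaving each inner node are labeled $\pi^Tx\le\pi_0$ and $\pi^Tx\ge\pi_0+1$, with integer data. At each leaf, some three inequalities have no common solution in $D$. They are taken, with repetition allowed, from the rows and bounds of the program and the labels on the path to the leaf.

**Lemma 4.2** *A branch-and-cut proof of size $S$ yields an elementary tree with at most $2NS$ leaves.*

**Proof.** Suppose that an inequality follows over $D$ from two available ones. Scale it to integer data and branch on it. The violated side is a leaf, and on the other side the inequality has become available. Each such step costs one leaf.

We may assume that no cut is added to an empty polytope. A valid inequality for a nonempty polytope is implied by a nonnegative combination of at most $N$ of its rows. Forming partial sums, we make a cut available in at most $2N$ steps. For an empty polytope, a combination of at most $N+1$ rows reads $0\le-1$, and partial sums close the branch with at most $N$ leaves. □

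### 4.2 Safe Inequalities

An inequality is *safe* in a frame $\Gamma$ if there is no usable refinement of $\Gamma$ all of whose points violate it. Safety passes from a frame to its refinements. By convexity, an inequality that holds at all points of $\Gamma$ is safe in $\Gamma$.

**Lemma 4.3** *Every row and bound of the program is safe in every frame.*

**Proof.** Only (6)–(8) need attention. Such a row involves a set $J$ of at most two facilities. Given any usable frame, take the point supplied by Lemma 3.5 for $J$.

If one of the binary variables in the row is zero, the row holds because all loads are in $Q$. Otherwise it holds by conditions (a) and (c) of Definition 3.1. The point lies in the convex hull of the frame, so some point of the frame satisfies the row. □

The next lemma is the main step. It replaces the fixed facilities of an arbitrary usable refinement by a set that depends on the inequality, and restores the weight.

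**Lemma 4.4** *Let $\mu\ge2^{-w}$, let $\Gamma$ be a frame of weight at least $2\mu$, and let an inequality be given. One can delete fewer than $\mu\,m^n\kappa^{-|I|}$ members of $A$, and a set of density less than $\mu$ from each $B_v$, $v\notin I$, so that one of the following holds:*

*(i) the inequality is safe in the remaining frame $\Gamma^-$;*

*(ii) it is violated at all points of a 1-spread refinement of $\Gamma$ of weight at least $\mu$.*

**Proof.** Write the violation condition as in (10).

*Step 1: deleting arrays.* For $v\notin I$, take members of $B_v$ in nonincreasing order of $g_v$ until their density first reaches $\mu$. Call this set $R_v$. Delete all of $R_v$ except the last member taken, and call the remainder $B_v^-$. The deleted density is less than $\mu$, and

$$g_v(r)\ge g_v(b)\qquad\text{for all }r\in R_v,\ b\in B_v^-. \tag{11}$$

*Step 2: deleting selections.* Call a pair $(J,C)$, with $I\subseteq J\subseteq[n]$ and $C\subseteq A$, *admissible* if:

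- the members of $C$ agree on $J$;
- $|C|\ge\mu\,m^n\kappa^{-|J|}$;
- for all $v\notin J$ and $j\in[m]$, at most $|C|/\kappa$ members of $C$ have $\alpha_v=j$.

The first two conditions give $\mu\,m^n\kappa^{-|J|}\le m^{n-|J|}$. Since $m=2\kappa$, this means $2^{|J|}\le1/\mu$, so $|J|\le w$.

Call $\alpha\in A$ *covered* if it minimizes $f$ over $C$ for some admissible pair $(J,C)$. Delete the set $E$ of members that are not covered. We claim that $|E|<\mu\,m^n\kappa^{-|I|}$.

Otherwise $(I,E)$ satisfies the first two conditions. Among all pairs with $C\subseteq E$ that satisfy them, choose one with $|J|$ largest. For $v\notin J$ and $j\in[m]$, maximality shows that fewer than $\mu\,m^n\kappa^{-|J|-1}\le|C|/\kappa$ members of $C$ have $\alpha_v=j$. The pair is therefore admissible, and a minimizer of $f$ over $C$ is a covered member of $E$. This contradiction proves the claim.

*Step 3: a violating point.* Suppose that (i) fails. Then all points of some usable refinement $\Gamma'$ of $\Gamma^-$ violate the inequality. Take $\alpha\in A'$ from Lemma 3.5. It was not deleted, so it is covered through an admissible pair $(J,C)$.

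Lemma 3.5, applied with this $J$, gives a point $(\alpha,b)$ whose selected entries form a sound state $\rho$ on $I'\cup J$. By convexity, this point violates the inequality. For $v\in I$, $b_v$ is the array fixed in $\Gamma$. For every $v\notin I$, $b_v$ is drawn from $B_v^-$ at $\alpha_v$.

*Step 4: releasing the facilities outside $J$.* Let $Z$ be the set of facilities with load $o$ in $\rho$, except those that belong to $J$ and lie on the chain of the restriction of $\rho$ to $J$. By Lemma 3.2(ii), $Z\cap I=\emptyset$. For $v\in Z$, the array $b_v$ is therefore the average of a line in $B_v^-$ that varies at $\alpha_v$.

For $e\in V$, form $b^e$ by replacing each $b_v$, $v\in Z$, with the member of its line that has load $e$ at $\alpha_v$. Then

$$b=\frac1{|V|}\sum_{e\in V}b^e .$$

The functions $g_v$ are linear, so $(\alpha,b^e)$ violates the inequality for some $e$. Fix this $e$. By Lemma 3.2(ii), the entries $b^e_v(\alpha_v)$, $v\in J$, form a sound state. For every $v\notin J$, the array $b_v^e$ is a member of $B_v^-$.

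*Step 5: the new frame.* Take the fixed set $J$, the selections $C$, the arrays $b_v^e$ for $v\in J$, and the sets $R_v$ for $v\notin J$. This is a 1-spread refinement of $\Gamma$ of weight at least $\mu$.

Recall that $\alpha$ minimizes $f$ over $C$. Together with (11), this shows that the left side of (10) is at least as large at each point of the new frame as at $(\alpha,b^e)$. Hence (ii) holds. □

### 4.3 Proof of Theorem 4.1

By Lemma 4.2, it suffices to rule out an elementary tree with at most $2^{w/2}$ leaves. Suppose that one exists.

Call a node with $s$ leaves in its subtree *open* if there is a 1-spread frame of weight at least $2^{-w}s^2$ in which all labels on the path to the node are safe. The root is open: take $I=\emptyset$, $A=[m]^n$ and all pure arrays. Choose an open node with $s$ smallest, and let $\Gamma_0$ be its frame.

Descend from this node to a leaf, always entering a child with at least as many leaves as its sibling. Let $\ell_1,\dots,\ell_k$ be the labels met, and let $s_i$ be the number of leaves under the child not entered at step $i$. Then $s_i\le s/2$ and $\sum_is_i<s$. With $\mu_i=2^{-w}s_i^2\ge2^{-w}$, we obtain

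$$2\mu_i\le\tfrac12\,2^{-w}s^2,\qquad\sum_i\mu_i\le\tfrac12\,2^{-w}s^2. \tag{12}$$

For $i=1,\dots,k$, apply Lemma 4.4 to $\Gamma_{i-1}$, $\ell_i$ and $\mu_i$, and call the remaining frame $\Gamma_i$. By (12), all deletions together remove at most half of each factor of $\Gamma_0$, and the weight hypothesis holds at every step.

Suppose that alternative (ii) occurs, for the first time at step $i$. All earlier labels are safe in $\Gamma_{i-1}$, hence in the frame given by (ii). The points of this frame are integer and violate $\ell_i$, so they satisfy the opposite label, which is therefore safe as well. The child not entered is then open, although $s_i<s$. This contradicts the choice of $s$.

Thus (i) holds at every step, and all labels on the path to the final leaf are safe in $\Gamma_k$. By Lemma 4.3, the three inequalities that close this leaf are all safe in $\Gamma_k$.

Given a frame and an inequality, we can keep at least half of each factor so that the inequality holds at all remaining points or at none. Indeed, choose a median of $f$ on $A$ and of each $g_v$ on $B_v$. If the medians have a positive sum, keep the members at or above them. Otherwise keep the members at or below them.

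Apply this operation to $\Gamma_k$ with the first of the three inequalities, and then with the second. If both hold at all remaining points, then the third holds at none. In every case, one of the three is violated at all points of a frame that refines $\Gamma_k$ and retains at least one eighth of each factor of $\Gamma_0$. This frame is usable, which contradicts safety. □

### 4.4 Comparison with Other Lower Bounds

Trees that branch on arbitrary splits are also known as stabbing planes proofs [2]. The geometric lower bounds of [7, 9] use exponentially many rows or additional continuous variables. For compact 0-1 programs, Fleming et al. [12] treat bounded branching coefficients, and Gläser and Pfetsch [14] remove this restriction.

Several ingredients of our proof come from this literature.

- Selecting one of $m$ modes is the indexing construction of Raz and McKenzie [20].
- Deleting a small exceptional set for each inequality, and passing to a spread subfamily, follow Garg et al. [13] and Lovett et al. [16].
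- The median argument is standard in real communication complexity [5], and the unequal treatment of the two subtrees appears in [12, 14].
- Reuse of intermediate facts is also what separates general from tree-like resolution on pebbling formulas [3].

The new ingredient is the treatment of interior values. Each facility has its own set of pure arrays, and the load $o$ arises only by averaging within that set. Step 4 of Lemma 4.4 can therefore remove unwanted interior loads without entering a deleted set. This lets the lower bound hold for programs that are easy to refute by case analysis on the values of a few variables.

Products of binary variables are known to shorten cutting plane proofs [19], and binarizing the sum of two binary variables produces their product. That mechanism uses cuts in the extended space. Theorem 5.2 uses none.

## 5 Application to Binarized Formulations

### 5.1 Cover Cuts

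Consider a valid inequality for the relaxation of a 0-1 program. After complementing variables, it reads $\sum_j\beta_j\xi_j\le\beta$ with $\beta_j\ge0$, where each $\xi_j$ is a variable or its complement. If $\sum_{j\in W}\beta_j>\beta$, then $\sum_{j\in W}\xi_j\le|W|-1$ is a *cover cut*.

**Theorem 5.1** *Binarize the loads of $P_1(w)$ by (2), (3) or (4). There is a sequence of $O(N^2)$ cover cuts, each with at most nine variables and each derived from a valid inequality of the current relaxation, that makes the relaxation empty.*

**Proof.** A partial assignment $\tau$ is a set of literals required to equal 1. Call $\tau$ *excluded* if the current relaxation implies $\sum_{\xi\in\tau}\xi\le|\tau|-1$. In each of the following cases, one cover cut supported in $\tau$ excludes $\tau$.

1. Some valid inequality is violated by all 0-1 extensions of $\tau$. Then $\tau$ contains a cover of that inequality.
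2. Both $\tau\cup\{z=0\}$ and $\tau\cup\{z=1\}$ are excluded. Adding the two inequalities gives case 1.
3. The relaxation contains $\sum_iz_i=1$, and every $\tau\cup\{z_i=1\}$ is excluded. Adding these inequalities and using the equation gives case 1.

A *code* is an assignment to the at most three binary variables $z_c$ that represent $y_c$. It is *good* if it is a valid representation of 0 or 2, and *bad* otherwise. By induction on $v$, we exclude

$$\tau=\{a_c=1,\ z_c=\zeta\}$$

for every $c=(v,j)$ and every bad code $\zeta$.

If $\zeta$ violates a bound or an equation of the binarization, case 1 applies. Otherwise $\zeta$ represents 1. For $p\in V$, a row of (6) then excludes $\tau\cup\{x_{cp}=1\}$.

For a facility $u\in O_v$, a pair $c'=(u,j')$ and a code $\zeta'$, consider

$$\tau\cup\{x_{cu}=1,\ a_{c'}=1,\ z_{c'}=\zeta'\}.$$

It is excluded by induction if $\zeta'$ is bad, and by case 1 and (7) if $\zeta'$ is good. Case 2 removes the variables $z_{c'}$, and case 3 removes $a_{c'}$. Now $\tau\cup\{x_{cp}=1\}$ is excluded for every $p\in O_v$, so case 3 excludes $\tau$.

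For $c=(n,j)$, constraint (8) also excludes $\{a_c=1,\ z_c=\zeta\}$ for every good code. Case 2 gives $a_c\le0$ for all $j$, which contradicts (5). We used $O(Lm)$ cuts for each of the $nm$ pairs, and every assignment had at most nine literals. □

### 5.2 Branching on Single Variables

**Theorem 5.2** *Binarize the general integer variables of $P_2(w)$ by (3) or (4). There is a branch-and-bound tree with $O(N^2)$ nodes that branches only on single binary variables, adds no cuts, and has an empty relaxation at every leaf.*

**Proof.** Equation (9) gives the following values of $t_c$.

| | $y_c=(0,0)$ | $y_c=(2,1)$ or $(1,2)$ | $y_c=o$ |
|---|---|---|---|
| $a_c=0$ | 2 | 11 | 8 |
| $a_c=1$ | 1 | 10 | 7 |

Let $\phi_c$ be the binary digit of weight 4 of $t_c$ under (3), or the indicator of $t_c=7$ under (4). In both cases, $\phi_c=1$ exactly when $a_c=1$ and $y_c=o$.

To *resolve* $c$ at a node, branch on all unfixed variables among $a_c$ and those representing $y_c$ and $t_c$. This takes $O(1)$ nodes. Every outcome with a nonempty relaxation corresponds to an entry of the table.

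Process the pairs $c=(v,j)$ in order of increasing $v$, branching on $\phi_c$. On the side $\phi_c=0$, continue with the next pair. The side $\phi_c=1$ is closed as follows.

Resolve $c$. Only the outcome $a_c=1$, $y_c=o$ can remain. Branch successively on the variables $x_{cp}$. The branch in which all are zero is empty by (5). A branch $x_{cp}=1$ with $p\in V$ is empty by (6).

In a branch $x_{cu}=1$ with $u$ a facility, branch successively on the variables $a_{c'}$, $c'\in\{u\}\times[m]$. Again the branch in which all are zero is empty. In a branch $a_{c'}=1$, resolve $c'$. The variable $\phi_{c'}$ was fixed to zero earlier, so every remaining outcome has $y_{c'}\ne o$ and violates (7).

After all pairs have been processed, we reach a node at which every $\phi_c$ is zero. Branch successively on the variables $a_c$ of facility $n$, and resolve $c$ in the branch $a_c=1$. All resulting relaxations are empty, by (5) and (8). The tree has $O(Lm)$ nodes for each of the $nm$ pairs. □

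### 5.3 The Possible Loss

**Proposition 5.3** *Suppose that all $M_j\le M$ in (1), and that infeasibility is proved by a tree with $s$ leaves that branches on single variables and adds no cuts. After full binarization, there is such a tree with at most $s^{\gamma}$ leaves, where $\gamma=\log_2(M+1)$.*

**Proof.** We use induction on $s$. We may assume that each branching leaves at least one value of its variable on each side. Let the smaller subtree have $\theta s$ leaves, with $\theta\le1/2$. Its side allows at most $M$ values.

Branch successively on the indicators of these values. Simulate the smaller subtree wherever an indicator equals 1, and the larger subtree where all equal 0. Each new relaxation projects into the corresponding old one.

The number of leaves is at most $s^\gamma\,(M\theta^\gamma+(1-\theta)^\gamma)$. The factor in parentheses is convex in $\theta$ and equals 1 at $\theta=0$ and $\theta=1/2$, so it is at most 1. □

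## 6 Conclusion

Cuts and disjunctions in the original variables cannot always replace binarization. With three values per variable, ordinary cover cuts on the binarized model can be exponentially more efficient than all split cuts, knapsack cuts and split disjunctions on the original model. With twelve values, binary expansion and plain branching already achieve this. In both cases, binarization allows an excluded interior value to be recorded once and used many times.

These are worst-case statements about shortest proofs on specially constructed programs. The short proofs use a particular order of cuts or branchings, so they do not contradict the reports of poor practical behavior behind the modeling choice in [15]. They do show that such behavior is not explained by binarized formulations lacking additional proving power.

Two questions remain. We do not know whether three values per variable suffice in Theorem 5.2, or how far the exponent $1/7$ in Theorem 4.1 can be raised while the binarized proofs stay polynomial.
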